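# Sharp Replanning Limits for Certificate-Carrying Distributed Model Predictive Control on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how quickly distributed model predictive control (DMPC) can revise a committed plan when the coupling constraints must survive the fallback of any subset of agents. Consider $N$ agents in a locally best-aligned attitude formation, with largest misalignment $0<\beta\le\pi/N$ and tolerance $\beta+r<\pi/2$. To turn the formation through an angle $\alpha$, optimally chosen scalar update budgets need between $\alpha/r$ and $\lceil3\alpha/r\rceil$ rounds. We prove that every certificate, on every graph, needs at least $\alpha/s$ rounds, where $s\sim2\sqrt{r\tan(\beta/2)}$. On a ring, the optimal count is a Carnot–Carathéodory distance divided by $s$, up to an error that stays bounded as $r\to0$. The best possible gain over scalar budgets in this range is therefore quadratic. For Euclidean ball constraints on relative positions, the gain on long translations in the slowest direction is at most a factor of five, and five is sharp. A spacecraft example with a delayed warm start carries the attitude separation to the closed loop.

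## 1. Introduction

In parallel DMPC, each agent revises its prediction without knowing which revision its neighbors will accept. Coupling constraints are protected by a certificate agreed before the local solves. Wiltz, Chen and Dimarogonas [2] confine each prediction to a set around a reference trajectory. Zhang, Liu, Xu and Yang [1] use a scalar update budget, capped by the reserve of the committed plans, and prove recursive feasibility on product manifolds with $\mathrm{SO}(3)$ factors. In both schemes, any agent may discard its new solution and keep its shifted plan.

A certificate also limits how fast a poor plan can be corrected. Both papers examine conservatism numerically, and [1] observes that directional, stage-dependent or set-valued information might reduce it. To say by how much, one needs a lower bound valid for all certificates at once. We know of no earlier bound of this kind.

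We count the rounds needed to move a whole formation by a common rotation or translation. Such a revision leaves the relative constraints unchanged, so the count isolates the cost of certification. It depends on the constraint reserve $r$ and on the *stress*, that is, the multipliers showing that this reserve cannot be enlarged.

The paper makes three contributions. The first two assume a stressed formation whose misalignment is at most $\pi/N$, with tolerance below $\pi/2$.

1. On every graph, a fixed reorientation takes $\Theta(r^{-1})$ rounds with scalar budgets and $\Omega(r^{-1/2})$ rounds with any certificate (Theorem 1).
2. When the most misaligned edges have parallel error axes, as they do on a ring, we find the optimal count up to a bounded additive error. It is $\Theta(r^{-1/2})$ for every nontrivial rotation, and it equals the rounded-up lower bound for rotations perpendicular to the axis (Theorem 2). When one agent is stressed about two nonparallel axes, almost every rotation needs order $r^{-1}$ rounds (Theorem 3).
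3. For ball constraints on relative positions, optimally chosen budgets are within a sharp factor of five of every certificate, measured on long translations in the slowest direction (Theorem 4).

The upper bounds use maneuvers shared in advance. We do not show that independent local optimizers discover them.

## 2. Setting and Stresses

### 2.1 Notation

The distance $d_R(R,S)\in[0,\pi]$ is the rotation angle of $R^\top S$, and it is bi-invariant. For $G\in\mathrm{SO}(3)$ we write $\alpha=d_R(I,G)$.

Vectors in $\mathbb R^3$ are identified with imaginary quaternions, so that $\pm e^{v/2}$ represent $\mathrm{Exp}(v)$. On $\mathbb H=\mathbb R^4$, the inner product $\langle x,y\rangle=\mathrm{Re}(\bar xy)$ satisfies $\langle x,yq\rangle=\langle x\bar q,y\rangle$. If unit quaternions $x,y$ represent $R,S$, then $|\langle x,y\rangle|=\cos(d_R(R,S)/2)$.

### 2.2 Relative-attitude constraints

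The graph is simple and connected, has $N\ge2$ agents, and contains each edge in both directions. With $R^d_{ji}=(R^d_{ij})^\top$, the attitude constraint of [1] is

$$m_{ij}(R_i,R_j):=d_R(R_i^\top R_j,R^d_{ij})\le\theta. \tag{1}$$

The numerical offset of [1] is absorbed into $\theta$.

Fix a reference formation $R^\circ$ and write $R_i=Z_iR_i^\circ$. Bi-invariance gives

$$m_{ij}=d_R(Z_i,Z_jE_{ij}),\qquad E_{ij}=R_j^\circ(R^d_{ij})^\top(R_i^\circ)^\top=\mathrm{Exp}(\beta_{ij}n_{ij}),$$

where $\beta_{ij}=m_{ij}(R_i^\circ,R_j^\circ)$ and $n_{ji}=-n_{ij}$ is a unit axis. Put

$$\beta=\max\beta_{ij},\quad r=\theta-\beta,\quad b=\beta/2,\quad c=\cos(\theta/2),\quad q_{ij}=e^{\beta_{ij}n_{ij}/2}.$$

An edge is *active* if $\beta_{ij}=\beta$. A *stress* is a family $\lambda_{ij}=\lambda_{ji}\ge0$, supported on active edges, such that

$$\sum_{(i,j)}\lambda_{ij}=1,\qquad \sum_j\lambda_{ij}n_{ij}=0\quad\text{for all }i. \tag{2}$$

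Every local minimizer of $\max m_{ij}$ with $0<\beta<\pi$ carries a stress. Indeed, along $Z_i=\mathrm{Exp}(tv_i)$ the initial derivative of an active $m_{ij}$ is $\langle n_{ij},v_j-v_i\rangle$. These derivatives cannot all be negative, so Gordan's alternative gives (2). Restricting a stress to one connected component of its support and rescaling gives another stress.

### 2.3 Rings

On a ring, (2) forces every edge to be active and all axes $n_{k,k+1}$ to coincide. To construct such a formation, put $D_0=I$ and $D_k=R^d_{01}\cdots R^d_{k-1,k}$, with agent $N$ equal to agent $0$. Write $D_N^\top=\mathrm{Exp}(\phi n)$ with $\phi\in[0,\pi]$. Then

$$R_k^\circ=\mathrm{Exp}(k\phi n/N)D_k \tag{3}$$

has $E_{k,k+1}=\mathrm{Exp}(\phi n/N)$. Thus $N\beta=\phi\le\pi$, and uniform weights form a stress. No formation is better aligned, because the misalignments around the ring sum to at least $\phi$ by the triangle inequality.

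## 3. Certified Replanning

### 3.1 Safe rounds and budget rounds

A transition $R\to R'$ between configurations is a *safe round* if (1) holds on every edge for all four pairs in $\{R_i,R_i'\}\times\{R_j,R_j'\}$. It is a *budget round* if there are numbers $\rho_j\ge0$ such that, on every directed edge,

$$d_R(R_j,R_j')\le\rho_j,\qquad \max\{m_{ij}(R_i,R_j),\,m_{ij}(R_i',R_j)\}\le\theta-2\rho_j. \tag{4}$$

Budget rounds are safe by the triangle inequality.

Let $T^\star(G)$ and $T^{\rm bud}(G)$ be the least numbers of safe rounds and of budget rounds leading from $R^\circ$ to $(GR_i^\circ)_i$. Intermediate configurations need not be rigid copies of $R^\circ$.

### 3.2 Relation to the closed loop

A DMPC protocol has *unilateral fallback* if, at each sample, the predicted coupling constraints hold whichever agents discard their proposals and keep their shifts. This covers every pre-solve certificate given by sets that contain the shifts and have a feasible product, such as those of [2, Assumption 1]. The sets may have any shape and may be computed centrally.

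**Lemma 1.** *Under exact execution with unilateral fallback and horizon $H$, the configuration at time $t\le H$ is obtained from stage $t$ of the warm start by $t$ safe rounds. For the protocol of [1], these are budget rounds.*

*Proof.* Follow the configuration predicted for the fixed time $t$. Shifting preserves it, and each of the samples $0,\dots,t-1$ changes it by a safe round. The last prediction is executed. In [1], measure the budgets in radians by dividing by the length scale $\ell_R$. The trust region, the feasibility cap and the two-layer tightening then give the three inequalities in (4). ∎

## 4. Main Results

### 4.1 Assumptions and a spectral estimate

**Assumption 1.** *The formation $R^\circ$ carries a stress, and $0<\beta<\theta<\pi/2$. Either $N\beta\le\pi$, or the graph is bipartite and $N\beta\le2\pi$.*

Define $s\in(0,\theta)$ by

$$\cos\frac s2=\frac{\cos(\theta/2)}{\cos(\beta/2)}=\cos\frac r2-\tan b\,\sin\frac r2 . \tag{5}$$

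Then $s\ge r$, and $s\sim2\sqrt{r\tan b}$ as $r\to0$. Also $s\le2\sqrt r$, because

$$s^2/8\le-\ln\cos(s/2)=\int_b^{\theta/2}\tan x\,dx\le r/2.$$

Asymptotic statements keep the graph, the $R^d_{ij}$ and $R^\circ$ fixed while $\theta\downarrow\beta$. Their constants may depend on these data.

Given a stress, put $w_i=\sum_j\lambda_{ij}$. On quaternion vectors indexed by $\{i:w_i>0\}$, define

$$\langle x,y\rangle_w=\sum_iw_i\langle x_i,y_i\rangle,\qquad (Ax)_i=\frac1{w_i}\sum_j\lambda_{ij}x_jq_{ij}.$$

The operator $A$ is self-adjoint because $q_{ji}=\bar q_{ij}$. By (2), it multiplies constant vectors by $\cos b$. Stress weights can be very uneven, so we need a bound on $A$ that does not depend on them.

We use the theorem of Bezdek and Schneider [3, Theorem 1]: *if finitely many spherically convex bodies cover the unit sphere $S^3$, their inradii sum to at least $\pi$.* Such a body is the intersection of $S^3$ with a full-dimensional closed convex cone other than $\mathbb R^4$.

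**Lemma 2.** *Under Assumption 1, $\|A\|=\cos b$. If $N\beta<2\pi$ and the support of the stress is connected, only constant vectors have eigenvalue $\cos b$.*

*Proof.* Let $Ax=\mu x$ with $x$ nonconstant. By (2),

$$(\mu-\cos b)\,w_ix_i=\sum_j\lambda_{ij}(x_j-x_i)q_{ij}. \tag{6}$$

For each vertex $p$ of the convex hull of the points $x_j$, set

$$K_p=\{u\in S^3:\langle u,x_j-p\rangle\le0\text{ for all }j\}.$$

These are at most $N$ spherically convex bodies, and they cover $S^3$. Hence some $K_p$ contains a cap of radius $\pi/N\ge b$. Let $u$ be its center, and choose $i$ with $x_i=p$. On each stressed edge, $u\bar q_{ij}$ is at angle $b$ from $u$ and so lies in $K_p$. Taking the inner product of (6) with $u$ gives

$$(\mu-\cos b)\,w_i\langle u,p\rangle=\sum_j\lambda_{ij}\langle u\bar q_{ij},x_j-p\rangle\le0. \tag{7}$$

Suppose that $\mu>\cos b$. Then $x$ is orthogonal to the constants, so $\sum_jw_jx_j=0$. Since $u$ is interior to $K_p$, we have $\langle u,x_j\rangle<\langle u,p\rangle$ whenever $x_j\ne p$. Thus $\langle u,p\rangle>0$, contradicting (7). All eigenvalues are therefore at most $\cos b$.

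On a bipartite graph, changing signs on one side shows that the spectrum is symmetric. Otherwise, apply the preceding argument to the bipartite double cover with the same axes and halved weights. It satisfies (2) and has at most $2N$ vertices, and $2Nb\le\pi$. Its operator $(x,y)\mapsto(Ay,Ax)$ has eigenvalues $\pm\mu$. In both cases $\|A\|=\cos b$.

Finally, let $N\beta<2\pi$ and $\mu=\cos b$. The points $u\bar q_{ij}$ are now interior to $K_p$. By connectedness, we can choose $i$ with $x_i=p$ and with a stressed neighbor $j$ for which $x_j\neq p$. The sum in (7) is then negative, while its left side is zero. ∎

**Lemma 3.** *Let $\theta<\pi/2$. Along any sequence of safe rounds from $R^\circ$, the $Z_i$ have unit quaternion representatives $z_i$, initially equal to $1$, such that in each round*

$$\langle y_i,y_jq_{ij}\rangle\ge c\qquad\text{for all }y_i\in\{z_i,z_i'\},\ y_j\in\{z_j,z_j'\}. \tag{8}$$

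*Proof.* Initially $\langle1,q_{ij}\rangle\ge c$. Suppose that (8) holds for the old representatives. For any neighbor $j$, both $Z_i$ and $Z_i'$ are within $\theta$ of $Z_jE_{ij}$. We can therefore choose $z_i'$ at angle at most $\theta$ from $z_i$.

Safety means that the angle between $y_i$ and $y_jq_{ij}$ is either at most $\theta/2$ or at least $\pi-\theta/2$. Updating one endpoint of a pair satisfying (8) gives an angle of at most $3\theta/2<\pi-\theta/2$. Hence (8) persists when the endpoints are updated one at a time. ∎

### 4.2 A lower bound for every certificate

**Theorem 1.** *Let Assumption 1 hold. After $T$ safe rounds from $R^\circ$, some agent is within $Ts$ of its initial attitude. After $T$ budget rounds, some agent is within $Tr$. For every $G$,*

$$T^\star(G)\ge\frac{\alpha}{s},\qquad \frac\alpha r\le T^{\rm bud}(G)\le\Big\lceil\frac{3\alpha}r\Big\rceil .$$

*In particular, $T^{\rm bud}(G)\le\lceil12\,T^\star(G)^2/\alpha\rceil$ for $G\ne I$.*

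*Proof.* Take the representatives of Lemma 3. On the support of the stress, write $z=a+z^\perp$, where $a=\sum_iw_iz_i$. The point

$$\Phi(z)=(a,\|z^\perp\|_w)$$

lies on the unit sphere of $\mathbb R^5$. Averaging (8) with the weights $\lambda_{ij}$ and using Lemma 2 gives

$$c\le\langle z,Az'\rangle_w=\cos b\,\langle a,a'\rangle+\langle z^\perp,Az'^\perp\rangle_w\le\cos b\,\langle\Phi(z),\Phi(z')\rangle. \tag{9}$$

By (5), $\Phi$ moves through an angle of at most $s/2$ per round. It starts at $(1,0)$. If $Ts<\pi$, then $\sum_iw_i\langle z_i,1\rangle\ge\cos(Ts/2)$ after $T$ rounds, so $d_R(Z_i,I)\le Ts$ for some $i$. For $Ts\ge\pi$ this is trivial.

For budget rounds, every configuration reached satisfies

$$\sum\lambda_{ij}\cos(m_{ij}/2)=\langle z,Az\rangle_w\le\cos b.$$

Concavity gives $\cos(m/2)\ge c+(1-c)(\theta-m)/\theta$ on $[0,\theta]$. Since $(1-\cos x)/x^2$ decreases on $(0,\pi)$, (4) yields

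$$2\sum_jw_j\rho_j\le\sum\lambda_{ij}(\theta-m_{ij})\le\theta\Big(1-\frac{1-\cos b}{1-c}\Big)\le\theta\Big(1-\frac{\beta^2}{\theta^2}\Big)\le2r .$$

The weighted mean distance travelled in $T$ rounds is thus at most $Tr$.

At the target, every agent is at distance $\alpha$ from its initial attitude. This proves both lower bounds. Common rotations through at most $r/3$ satisfy (4) with $\rho_j=r/3$, which proves the upper bound. The last assertion follows from $s\le2\sqrt r$. ∎

### 4.3 Optimal replanning with parallel axes

Suppose that every active axis is $\pm n$. Consider a rigid round, in which all $z_i$ equal $z$ and all $z_i'$ equal $z\xi$. Write $\xi_0=\mathrm{Re}\,\xi$ and $\xi_n=\langle\xi,n\rangle$. On the active edges, (8) becomes

$$\xi_0\cos b-|\xi_n|\sin b\ge c. \tag{10}$$

This allows a step of size $s$ about any axis perpendicular to $n$, but only a step of size $r$ about $n$. Because rotations do not commute, the slow motion can be composed from the fast ones.

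Let $d_n(G)$ be the least length $\int\|v\|\,dt$ of a curve from $I$ to $G$ with $\dot Z=Zv^\wedge$ and $v(t)\perp n$. This is a Carnot–Carathéodory distance. We use the following facts from Boscain and Rossi [4, Sections 2 and 3]. The function $d_n$ is finite and continuous, and minimizers exist. A minimizer of length $\ell$ is represented by

$$\gamma(t)=e^{t(u+\kappa n)/2}e^{-t\kappa n/2},\qquad 0\le t\le\ell, \tag{11}$$

for a unit vector $u\perp n$ and some $\kappa\in\mathbb R$. It does not pass its first conjugate time, so $\omega\ell\le2\pi$, where $\omega=\sqrt{1+\kappa^2}$.

Expanding (11) shows that the component of $\gamma(t)$ in $\mathbb R+\mathbb Rn$ is

$$\Big(\cos\frac{\omega t}2+n\,\frac\kappa\omega\sin\frac{\omega t}2\Big)e^{-t\kappa n/2}. \tag{12}$$

The remaining component can be given any direction perpendicular to $n$ by the choice of $u$.

**Lemma 4.** *For all $G$ and all $\tau\in\mathbb R$,*

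$$d_n(G\,\mathrm{Exp}(\tau n))^2\le d_n(G)^2+4\pi|\tau|.$$

*Proof.* Let $\zeta$ be the component (12) at the end of a minimizer for $G$, and put $\chi=|\zeta|$. Right multiplication by $e^{\tau n/2}$ preserves $\chi$ and adds $\tau/2$ to $\arg\zeta$. By continuity we may assume $0<\chi<1$.

Put $x=\omega\ell/2$ and $y=\kappa\ell/2$, so that $|y|<x\le\pi$ and $\ell^2=4(x^2-y^2)$. By (12), the pairs $(x,y)$ with $|\zeta|=\chi$ are parametrized by $\psi\in\mathbb R$ through

$$\cos x=\chi\cos\psi,\qquad y=\frac{x\chi\sin\psi}{\sin x},\qquad \vartheta:=\arg\zeta=\psi-y .$$

Differentiation in $\psi$ gives $x'=y/x$ and $x''=(1-x'^2)\cot x$. Hence

$$\vartheta'=(1-x'^2)(1-x\cot x)>0,\qquad(\ell^2)'=8y\vartheta' .$$

Since $\vartheta(\psi+2\pi)=\vartheta(\psi)+2\pi$, we can vary $\psi$ until $\vartheta$ has changed by $\tau/2$. Meanwhile $\ell^2$ changes by at most $4\pi|\tau|$. For a suitable $u$, the resulting curve ends at $G\,\mathrm{Exp}(\tau n)$. ∎

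For $G=\mathrm{Exp}(\alpha n)$ with $0<\alpha\le\pi$, formula (12) forces $x=\pi$ and $-2y\equiv\alpha\pmod{2\pi}$. This recovers the known value $d_n(G)=\sqrt{\alpha(4\pi-\alpha)}$; compare [4, Theorem 2].

**Theorem 2.** *Let Assumption 1 hold, and let all active axes be $\pm n$.*

*(a) Suppose that $\beta_{ij}+s\le\theta$ on inactive edges, as holds for small $r$ and on every ring. Then*

$$T^\star(G)\le\lceil d_n(G)/s\rceil+2 .$$

*If the axis of $G$ is perpendicular to $n$, then $T^\star(G)=\lceil\alpha/s\rceil$.*

*(b) If $N\beta<2\pi$, there are $C,r_0>0$ such that*

$$\Big|T^\star(G)-\frac{d_n(G)}s\Big|\le C\qquad\text{for all }G\in\mathrm{SO}(3)\text{ and }0<r\le r_0 .$$

*Proof.* (a) Rigid steps of size at most $s$ are safe on inactive edges, so it suffices to check (10). If the axis of $G$ is perpendicular to $n$, use $\lceil\alpha/s\rceil$ equal steps about it. They have $\xi_n=0$ and satisfy (10). Theorem 1 shows that their number is optimal.

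For general $G\ne I$, take a minimizer (11). Put $T=\lceil\ell/s\rceil+2$ and sample the curve at intervals $\eta=\ell/T$. Each increment is conjugate to $\xi=\gamma(\eta)$ by some $e^{t\kappa n/2}$, so it has the same $\xi_0$ and $\xi_n$. The length of the arc gives $\xi_0\ge\cos(\eta/2)$. Differentiating the $n$-component of (12) gives

$$|\xi_n|=\Big|\int_0^\eta\frac1{2\omega}\sin\frac{\omega t}2\sin\frac{\kappa t}2\,dt\Big|\le\frac{|\kappa|\eta^3}{24}\le\frac{\pi\eta^2}{12T},$$

where we used $|\kappa|\ell\le2\pi$. Since $s\ge\eta(1+2/T)$ and $\sin x\ge2x/\pi$ on $[0,\pi/2]$,

$$\cos\frac\eta2-\cos\frac s2\ge\frac{s^2-\eta^2}{4\pi}\ge\frac{\eta^2}{\pi T}\ge|\xi_n| .$$

Together with $\tan b<1$ and (5), this proves (10).

(b) Choose a stress with connected support, and take any sequence of $T$ safe rounds reaching the target. By Lemma 2, there is $\delta>0$ such that every configuration in the sequence satisfies

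$$c\le\langle z,Az\rangle_w\le\cos b-\delta\|z^\perp\|_w^2.$$

Since $\cos b-c\le r/2$,

$$\|z^\perp\|_w^2=O(r),\qquad |a|=1-O(r). \tag{13}$$

We follow the normalized mean $a/|a|$. Its increment in one round is $\xi=\bar aa'/(|a||a'|)$. By (9) and the Cauchy–Schwarz inequality,

$$\cos(s/2)\le|a||a'|\xi_0+\|z^\perp\|_w\|z'^\perp\|_w\le1-|a||a'|(1-\xi_0).$$

Thus $\xi_0\ge\cos(s_1/2)$, where $s_1=s(1+O(r))$.

Next fix a sign and keep only the directed edges with $n_{ij}=\pm n$. By (2), the weights $2\lambda_{ij}$ on these edges have both marginals equal to $w$. When (8) is averaged with these weights, the terms linear in $z^\perp$ or $z'^\perp$ vanish. Therefore

$$c\le\langle a,a'e^{\pm bn}\rangle+\|z^\perp\|_w\|z'^\perp\|_w=\xi_0\cos b\mp\xi_n\sin b+O(r).$$

The two signs together give $\xi_n=O(r)$.

Factor $\xi=e^{v/2}e^{\tau n/2}$ with $v\perp n$ and $\tau=2\arg(\xi_0+\xi_nn)=O(r)$. Then $\cos(\|v\|/2)=|\xi_0+\xi_nn|\ge\xi_0$, so $\|v\|\le s_1$.

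At the last configuration all $z_i$ represent $G$, and (8) forces their signs to agree. The product of the $T$ increments therefore represents $G$. Move all factors $e^{\tau n/2}$ to the right of this product. Doing so only rotates the vectors $v$ about $n$, so

$$G=G_1\mathrm{Exp}(\tau_1n),\qquad d_n(G_1)\le s_1T,\qquad \tau_1=O(rT).$$

Lemma 4 and $r=O(s^2)$ give

$$d_n(G)^2\le s_1^2T^2+O(rT)\le s_1^2\,(T+O(1))^2.$$

Now take $T=T^\star(G)$, which is $O(r^{-1/2})$ by (a). It follows that

$$d_n(G)/s\le(1+O(r))(T+O(1))=T+O(1).$$

No constant depends on $G$. ∎

### 4.4 Nonparallel axes

**Theorem 3.** *Let Assumption 1 hold with $N\beta<2\pi$. Suppose that a stress is positive on edges $(i,j)$ and $(i,k)$ with nonparallel axes, and let $\nu$ be a unit vector perpendicular to both axes. There is $C>0$ such that, for all small $r$ and all $G$,*

$$T^\star(G)\ge\frac{\|G\nu-\nu\|}{Cr}.$$

*Proof.* Restrict the stress to the component containing $i$. Estimates (9) and (13) did not use parallel axes. They show that $|z_j-z_i|$ and $|z_i'-z_i|$ are $O(\sqrt r)$ in every round.

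For each mixture of old and new representatives, the left sides of (8) are at least $c$ and have $\lambda$-average at most $\cos b$. On stressed edges, each of them is therefore $c+O(r)$. Comparing two mixtures gives $\langle z_i'-z_i,z_jq_{ij}\rangle=O(r)$. Replacing $z_j$ by $z_i$ adds another $O(r)$. With $\xi=\bar z_iz_i'$, we obtain

$$(\xi_0-1)\cos b+\langle\xi,n_{ij}\rangle\sin b=O(r).$$

Since $1-\xi_0=|\xi-1|^2/2=O(r)$, it follows that $\langle\xi,n_{ij}\rangle=O(r)$. The same holds for $n_{ik}$, so the imaginary part of $\xi$ is within $O(r)$ of $\mathbb R\nu$. Hence

$$\|Z_i'\nu-Z_i\nu\|=|\xi\nu-\nu\xi|=O(r).$$

Summing over the rounds proves the claim. ∎

If $N\beta<2\pi$, the active edges form a connected graph, and some stress is positive on all of them, then exactly one of Theorems 2 and 3 applies.

### 4.5 Relative-position constraints

Now replace (1) by the Euclidean constraint

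$$\|y_{ij}(p)\|\le\theta,\qquad y_{ij}(p)=p_j-p_i-p^d_{ij},\qquad p^d_{ji}=-p^d_{ij}\in\mathbb R^3 .$$

Let $p^\circ$ minimize $\max\|y_{ij}\|$, with value $\beta<\theta$, and put $r=\theta-\beta$. Define safe rounds and budget rounds as before. For a unit vector $v$, let

$$\Gamma^\star(v)=\limsup_{L\to\infty}T^\star(Lv)/L$$

be the number of rounds per unit of common translation. Define $\Gamma^{\rm bud}(v)$ in the same way.

**Theorem 4.** *For every such network,*

$$\sup_v\Gamma^{\rm bud}(v)\le5\sup_v\Gamma^\star(v).$$

*No smaller constant holds for all networks.*

*Proof.* Call a speed $\sigma>0$ *sustainable* along $v$ if some $p$ satisfies

$$\|y_{ij}(p)\pm\sigma v\|\le\theta\quad\text{on all edges}. \tag{14}$$

Suppose that $T$ safe rounds translate the formation by $Lv$. By convexity, the mean of the first $T$ configurations satisfies (14) with $\sigma=L/T$. For budget rounds, the time average of each $\rho_j$ is at least $\sigma$, so (14) holds with $\theta-2\sigma$ in place of $\theta$.

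Conversely, assume (14) and let $0<\epsilon<1$. The configuration $p^\epsilon=\epsilon p+(1-\epsilon)p^\circ$ satisfies

$$\|y_{ij}(p^\epsilon)+tv\|\le\theta-(1-\epsilon)r\qquad\text{for }|t|\le\epsilon\sigma .$$

The segment from $p^\circ$ to $p^\epsilon$ has positive reserve. It can be traversed in either direction in a number of budget rounds independent of $L$. Between these two traversals, translate in safe steps of size at most $\epsilon\sigma$. Letting $\epsilon\to1$ shows that $1/\Gamma^\star(v)$ is the supremum of the sustainable speeds. Choosing instead $2\epsilon\sigma=(1-\epsilon)r$ makes the steps budget rounds, and gives

$$\Gamma^{\rm bud}(v)\le\Gamma^\star(v)+2/r. \tag{15}$$

For a unit vector $u$, the mean of $|\langle u,v\rangle|$ over $v\in S^2$ is $1/2$. Hence, for each $\eta>0$, there are unit vectors $v_1,\dots,v_M$ with

$$\Big|\frac1M\sum_k|\langle u,v_k\rangle|-\frac12\Big|\le\eta\quad\text{for all unit }u. \tag{16}$$

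Let $\sigma$ be sustainable in every direction, and let $\bar p$ be the mean of the configurations in (14) for $v_1,\dots,v_M$. Then $\langle u,y_{ij}(\bar p)\rangle+\sigma(1/2-\eta)\le\theta$ for all unit $u$. Minimality of $\beta$ gives $\sigma(1/2-\eta)\le r$. Thus $\sup_v\Gamma^\star(v)\ge1/(2r)$, and (15) yields the factor five.

For sharpness, arrange (16) so that cyclically consecutive vectors are linearly independent and at most $\eta$ apart. To do so, start from a list of accuracy $\eta/2$ and join its members by small steps. At each member, alternate between it and a nearby vector the same, sufficiently large, number of times.

Take a wheel with hub $0$ and rim $1,\dots,M$. Set $p^d_{ij}=-\beta n_{ij}$ with $\beta>0$, where

$$n_{k,k+1}=v_k,\qquad n_{k0}=\frac{v_{k-1}-v_k}{\|v_{k-1}-v_k\|}.$$

Weights proportional to $1$ on the rim and to $\|v_{k-1}-v_k\|$ on the spokes satisfy (2). Hence $\sum\lambda_{ij}\langle n_{ij},y_{ij}(p)\rangle=\beta$ for every $p$, and $p^\circ=0$ is a minimizer. By (16),

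$$f(v):=\sum\lambda_{ij}|\langle n_{ij},v\rangle|=\tfrac12+O(\eta).$$

Project the budget version of (14) onto $n_{ij}$, choose the worse sign, and average. This gives $\Gamma^{\rm bud}(v)\ge(2+f(v))/r$.

Because $v_{k-1}$ and $v_k$ are independent, the balance equations at the rim determine even signed weights up to scale. The map $\pi\mapsto(\langle n_{ij},\pi_j-\pi_i\rangle)$, indexed by undirected edges, therefore has range $\lambda^\perp$. So there are vectors $\pi_i$, bounded uniformly in $v$, with

$$\langle n_{ij},\pi_j-\pi_i\rangle=f(v)-|\langle n_{ij},v\rangle| .$$

For $p_i=\sigma\pi_i$, the left side of (14) is at most $\beta+\sigma f(v)+O(\sigma^2)$. Hence $\Gamma^\star(v)\le(f(v)+o(1))/r$ uniformly as $r\to0$. Letting $r\to0$ and then $\eta\to0$ makes the ratio of the two suprema tend to five. ∎

## 5. Spacecraft Formation Study

### 5.1 Closed-loop comparison

We use the sampled attitude model of [1],

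$$\Omega_i^+=\Omega_i+hJ^{-1}(\tau_i-\Omega_i\times J\Omega_i),\qquad R_i^+=R_i\,\mathrm{Exp}(h\Omega_i^+),$$

with fixed positive bounds on torque and angular velocity. Positions remain at equilibrium. The formation is the ring (3) with $\phi>0$, and the target is $R_{i,d}=GR_i^\circ$ with $G\neq I$. We assume that the admissible attitude chart about the target has radius greater than $d_n(G)$. Define the accumulated error

$$\mathcal J=\sum_{t\ge0}\max_i d_R(R_i(t),R_{i,d})^2 .$$

**Corollary 1.** *Let $r$ be small, let $H_0\ge\pi/r$ be an integer, and put $T=\lceil d_n(G)/s\rceil+2$. There is a feasible warm start of horizon $H_0+T+1$, from rest at $R^\circ$ to rest at the target, with the following properties under exact execution.*

1. *The protocol of [1] has $\mathcal J\ge\alpha^3/(3r)$, for every cost function and budget rule.*
2. *Every protocol with unilateral fallback has $\mathcal J\ge\alpha^3/(3s)$.*
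3. *One such protocol has $\mathcal J\le\pi^2T=O(r^{-1/2})$ when no proposal is discarded.*

*Proof.* Let $Y_0,\dots,Y_T$ be the configurations obtained by sampling the minimizer in Theorem 2(a), and put $Y_k=Y_T$ for $k>T$. For $t\ge-1$, let plan $t$ assign to time $k\ge0$ the configuration with index

$$\max\{\min\{k,t+1\},\ k-H_0\}.$$

This index rises by at most one when $k$ or $t$ rises by one. Each plan therefore has attitude increments of at most $s$. It is realized by angular velocities and torques of size $O(s)$, which are admissible for small $r$. It stays within $d_n(G)$ of the target and ends there at rest.

Use plan $-1$ as the warm start. It holds $R^\circ$ through time $H_0$. For $t\le H_0$, Lemma 1 and Theorem 1 show that the largest error is at least $\alpha-tr$ in the first case and $\alpha-ts$ in the second. Comparing the sums of squared positive parts with their integrals proves the two lower bounds.

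For the third claim, let an agent propose plan $t$ at sample $t$ exactly when it and all its neighbors hold plan $t-1$. The two plans agree through time $t$, and at every later time they coincide or differ by a safe round. The protocol therefore has unilateral fallback. If no proposal is discarded, the configuration at time $k$ is $Y_k$, and the error vanishes from time $T$ on. ∎

The warm start is deliberately poor, since the comparison measures how quickly each protocol can correct it.

### 5.2 Numerical values

Table 1 evaluates Theorems 1 and 2(a) at $\theta=0.40$, the attitude tolerance used in [1]. The first row is a ring of the form (3). The second has $R^d_{ij}=I$ and $R_k^\circ=\mathrm{Exp}(2\pi kn/16)$. It describes sixteen spacecraft on a circle, all facing its center, whose neighboring attitudes must stay close. The bipartite case of Assumption 1 covers it.

*Table 1. Rounds needed for a rotation through $\pi/2$.*

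| Formation | $r$ | $s$ | $T^{\rm bud}$, any axis | $T^\star$, axis $\perp n$ | $T^\star$, axis $n$ |
|---|---|---|---|---|---|
| $N=6$, $\phi=2.394$ | $0.0010$ | $0.0285$ | $\ge1571$ | $56$ | $\le149$ |
| $N=16$, facing the center | $0.0073$ | $0.0766$ | $\ge216$ | $21$ | $\le57$ |

## 6. Discussion

### 6.1 Relation to neighboring work

The results of [1,2] are sufficient conditions for feasibility and stability under particular certificates. The bounds here range over all certificates with unilateral fallback. The round counts also apply to sequential updates, as in [9], when each update slot is counted as a round.

Several ingredients come from other areas. A safe round is the adjacency of graph homomorphisms used in $\times$-homotopy [8]. Equation (2) is the equilibrium condition of tensegrity theory [7]. The geodesics (11) are classical, and we take them from [4].

The closest result to Lemma 2 that we know is due to Eriksson, Olsson, Kahl and Chin [5]. They prove strong duality for chordal rotation averaging under a residual bound that depends on the Fiedler value, and under the bound $\pi/N$ on cycles. They also use the equal distribution of error in (3). Lemma 2 concerns a quaternionic operator with equal residual angles, holds for arbitrary graphs and stress weights, and bounds both ends of the spectrum. Its use of the convex hull of an eigenvector follows Dmitriev and Dynkin [6], with the covering theorem [3] in place of the angle sum of a planar polygon.

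### 6.2 Communication and computation

The lower bounds allow unlimited communication and computation before the solves. The protocol in Corollary 1 needs one geodesic shared in advance and one plan index from each neighbor per sample.

### 6.3 Scope and extensions

The separation requires $\beta>0$. The simulations of [1] are centered on a formation with $\beta=0$. In that case $A$ is a reversible averaging operator for any symmetric edge weights, and (9) gives $T^\star(G)\ge\alpha/\theta$. Rigid steps then show that $T^\star(G)=\lceil\alpha/\theta\rceil$ and $T^{\rm bud}(G)\le3T^\star(G)$.

We have not treated misalignments beyond Assumption 1 or nonconvex collision constraints. Protocols that coordinate acceptance after the solves, or that tolerate infeasible predictions, also lie outside the model.

## 7. Conclusion

Under Assumption 1, richer certificates can reduce the number of reorientation rounds from order $r^{-1}$ to order $r^{-1/2}$, and no further. Rings attain this gain for every nontrivial rotation, because motion about the constrained axis can be composed from fast motions about the other two. For Euclidean ball constraints, optimally chosen scalar budgets are already within a sharp factor of five on long translations in the slowest direction.

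## References

[1] S. Zhang, T. Liu, L. Xu, T. Yang, Certificate-carrying distributed model predictive control on product manifolds with SO(3), arXiv:2609.30655, 2026.

[2] A. Wiltz, F. Chen, D. V. Dimarogonas, A consistency constraint-based approach to coupled state constraints in distributed model predictive control, arXiv:2208.11439, 2022.

[3] K. Bezdek, R. Schneider, Covering large balls with convex sets in spherical space, Beiträge Algebra Geom. 51 (2010); arXiv:1110.4316.

[4] U. Boscain, F. Rossi, Invariant Carnot–Carathéodory metrics on $S^3$, SO(3), SL(2) and lens spaces, SIAM J. Control Optim. 47 (2008); arXiv:0709.3997.

[5] A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin, Rotation averaging and strong duality, Proc. CVPR, 2018; arXiv:1705.01362.

[6] N. Dmitriev, E. Dynkin, On characteristic roots of stochastic matrices, Izv. Akad. Nauk SSSR Ser. Mat. 10 (1946).

[7] B. Roth, W. Whiteley, Tensegrity frameworks, Trans. Amer. Math. Soc. 265 (1981).

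[8] A. Dochtermann, Hom complexes and homotopy theory in the category of graphs, European J. Combin. 30 (2009).

[9] A. Richards, J. P. How, Robust distributed model predictive control, Int. J. Control 80 (2007).
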